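# THE PRICE OF LOG-LIKELIHOOD REWARDS IN NO-REGRET PREIMAGE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preimage matching (PIM) trains a goal-reaching policy on the reward $\log p^\pi_\gamma(g\mid s)$, the log-likelihood of the goal under the policy itself. It was proposed with a guarantee of convergence to an optimal policy. That guarantee fails under stochastic dynamics, and we determine what can replace it. We consider finite MDPs with an absorbing goal reachable from every state, exact likelihoods, and any policy optimizer whose regret vanishes at every state. We define a risk-averse distance $D$ to the goal and show that every such optimizer attains time-averaged goal occupancy at least $\gamma^{D}$ in the limit. Conversely, every such MDP can be given a clock and optional detours, without changing its optimal values, so that no such optimizer exceeds $\gamma^{\gamma D}$.

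Three regimes follow. Under deterministic dynamics there is no loss. If the outcomes of each action differ in optimal distance by at most a constant $B\ge2$, the worst-case loss is $\Theta((\ln H)/H)$, where $H=1/(1-\gamma)$. If we know only that an optimal policy stays among states of value at least $q$, then as $\gamma\to1$ the best possible guarantee is the root $w$ of $(1-w)/\ln(1/w)=q$, about $e^{-1/q}$ for small $q$. This exponential loss occurs even when the only risk on the optimal route is having to repeat an action.

## 1 INTRODUCTION

A dense reward is usually something that a designer supplies. PIM (Anonymous, 2027) lets the agent supply its own: a density model estimates how likely the current policy is to reach the goal from each state, and the logarithm of that estimate is the reward. The method performs well on long-horizon robotic tasks, and its analysis asserts monotone convergence to an optimal policy.

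However, the reward changes with the policy, and a sum of log-probabilities is not the probability of reaching the goal. Even a perfect density model and a perfect optimizer may settle on the wrong behavior. *How much goal-reaching performance can this reward guarantee?*

We answer this for finite MDPs with an absorbing goal reachable from every state, exact likelihoods, and learners with vanishing regret at every state. These learners include natural policy gradient with a small amount of uniform exploration. Our contributions in this setting are as follows:

- We identify a distance $D$, defined by a risk-averse Bellman equation, such that every no-regret learner attains average goal occupancy at least $\gamma^{D}$ in the limit (Theorem 1).
- We prove a lower bound starting from any given MDP. After adding a clock and detours that preserve optimal values, every no-regret learner attains at most $\gamma^{\gamma D}$ (Theorem 2). The two bounds differ by at most $(1-\gamma)/(e\gamma)$.
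- We evaluate the resulting loss. It is zero under deterministic dynamics and of order $(\ln H)/H$ in the worst case under bounded noise. For long horizons, actions that may have to be retried can reduce an optimal value $q$ to about $e^{-1/q}$ (Corollaries 3–5).
- We show that the logarithm causes the exponential loss. Using the likelihood itself as the reward loses at most a logarithmic factor (Proposition 6).

## 2 RELATED WORKS

**Rewards built from the policy's own progress.** The closest earlier work is dynamical distance learning (Hartikainen et al., 2020), which minimizes the cumulative on-policy time to the goal. Its authors prove convergence to shortest paths for deterministic dynamics. They also observe, in an example, that the cumulative objective prefers safe actions. Tsao et al. (2026) and Venugopal et al. (2026) study other occupancy-based rewards, with optimality guarantees for deterministic dynamics. We know of no published bound on the loss of the log-likelihood reward under stochastic dynamics.

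**Matching actions.** Conditioning *actions* on success converges to an optimal policy from a full-support initialization, also in stochastic MDPs (Štrupl et al., 2022; Brun & Sun, 2026; see also Russo, 2026). Our lower bound shows that the reward derived from matching *states* can have a much worse limit.

**Techniques.** Recursive certainty equivalents are due to Kreps & Porteus (1978) and Epstein & Zin (1989). The scaling argument in Lemma 8 is of the kind used to prove their uniqueness (Marinacci & Montrucchio, 2010). Measuring regret separately at each state follows Even-Dar et al. (2009). Our lower bound is in the spirit of worst-case graphs for time-inconsistent planners (Kleinberg & Oren, 2014).

## 3 PRELIMINARIES

**Notation.** Every MDP below is finite, has discount $\gamma\in(0,1)$, and has an absorbing goal $g$ that can be reached with positive probability from every state. Put $H=1/(1-\gamma)$ and $\lambda=\ln(1/\gamma)$. We write $P_ax(s)=\sum_{s'}P(s'\mid s,a)x(s')$, and $P_\pi x(s)$ for its average over $a\sim\pi(\cdot\mid s)$. Policies are stationary.

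**Goal occupancy and distance.** If $T$ is the hitting time of $g$, the goal occupancy is
$$p^\pi(s):=p^\pi_\gamma(g\mid s)=\mathbb E^\pi_s[\gamma^T].$$
Its maximum over policies is $p^*(s)$. We measure both in steps, through $h^\pi=\log_\gamma p^\pi$ and $h^*=\log_\gamma p^*$. The Bellman equation reads
$$h^*(s)=1+\min_a\log_\gamma P_a\gamma^{h^*}(s),\qquad s\ne g.$$
PIM's reward is $\ln p^\pi=-\lambda h^\pi$. The optimizer therefore sees the running cost $h^\pi$, with on-policy cost-to-go
$$J^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^th^\pi(S_t).$$

**No-regret learners.** A *run* is a sequence $\pi_1,\dots,\pi_K$ with $p^{\pi_k}>0$ everywhere. We abbreviate $p_k,h_k,J_k$ and put $\bar p_K=\frac1K\sum_kp_k$. The run has *regret at most* $\varepsilon\ge0$ if
$$\frac1K\sum_{k=1}^K\big(P_{\pi_k}J_k(s)-P_aJ_k(s)\big)\le\varepsilon\qquad\text{for all }s,a. \tag{1}$$
A learner is *no-regret* if it produces a run for each $K$, with regret $\varepsilon_K\to0$.

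Natural policy gradient mixed with the uniform policy achieves $\varepsilon_K=O(K^{-1/2}\ln K)$, using one policy update per reward update (App. A.3). A fixed point, meaning a policy with $p^\pi>0$ that is optimal from every state for its own reward, gives a constant run with zero regret.

## 4 MAIN RESULTS: A RISK-AVERSE DISTANCE TO THE GOAL

### 4.1 The distance

Walking down a deterministic corridor of integer length $x$ incurs the costs $x,x-1,\dots,1$. Their discounted sum is
$$\omega(x)=\sum_{t\ge0}\gamma^t(x-t)_+ ,$$
which we use for all real $x$. We write $\omega^{-1}$ for its inverse on $[0,\infty)$.

**Definition 1.** For nonnegative $x$, let $\mathcal Tx(g)=0$ and
$$\mathcal Tx(s)=1+\min_a\ \omega^{-1}\big(P_a\,\omega(x)(s)\big),\qquad s\neq g. \tag{2}$$
The *risk-averse distance* $D$ is the unique fixed point of $\mathcal T$.

App. A.2 proves existence, uniqueness and $D\ge h^*$. For $1\ll x\ll H$ we have $\omega(x)\approx x^2/2$, so (2) replaces the distance of the next state by roughly its root mean square.

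### 4.2 Upper and lower bounds

**Theorem 1.** *Every run with regret at most $\varepsilon$ satisfies, at every state,*
$$\frac1K\sum_k h_k(s)\le(1+2\varepsilon)D(s),\qquad\text{and hence}\qquad \bar p_K(s)\ge\gamma^{(1+2\varepsilon)D(s)}.$$

The proof shows that, among all behaviors with a given likelihood, a corridor has the least cost. A small cost therefore certifies a large likelihood. Regret bounds the cost in turn, but only in terms of the learner's own likelihoods. A scaling argument resolves this circularity.

The loss cannot occur in every MDP, since an MDP may offer no choices. We show that it occurs once suitable choices are added. An *extension* of $M$ attaches to each non-goal state a clock $t\in\{0,\dots,N\}$, which counts down, stops at zero and does not affect the dynamics. It may also add *detour* actions leading into corridors. A corridor has no choices and is deterministic except for one coin flip near its end, which permits non-integer lengths.

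**Theorem 2.** *Every MDP $M$, with risk-averse distance $D$, has a finite extension $M'$ with these properties.*

1. *The optimal value at $(s,t)$ is $p^*(s)$, and the risk-averse distance at $(s,t)$ is at most $D(s)$.*
2. *Every no-regret learner on $M'$ satisfies, for all $s\ne g$,*
$$\gamma^{D(s)}\le\liminf_K\bar p_K(s,N)\le\limsup_K\bar p_K(s,N)\le\gamma^{\gamma D(s)}.$$
3. *If instead each $\pi_{k+1}$ exactly solves the MDP with reward $\ln p_k$, then $p_k(s,N)\le\gamma^{\gamma D(s)}$ for all $k>N$, from any initial policy.*

The construction feeds the reward back into itself. Once the learner takes a detour at some state, that state's likelihood drops. Random transitions into it then look worse, which makes a longer detour attractive one step earlier.

With $z=\lambda\gamma D(s)$, the two ends of part 2 differ by at most $ze^{-z}(1-\gamma)/\gamma\le(1-\gamma)/(e\gamma)$.

## 5 CONSEQUENCES

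- **Q1** When does the reward lead to an optimal policy? (Sec. 5.1)
- **Q2** What does bounded noise cost? (Sec. 5.2)
- **Q3** Is it enough that the optimal route avoids bad states? (Sec. 5.3)
- **Q4** Does the direction of the KL divergence matter? (Sec. 5.4)
- **Q5** What becomes of the original improvement theorem? (Sec. 5.5)

### 5.1 Deterministic dynamics (Q1)

**Corollary 3.** *If every non-goal state has an optimal action with a deterministic outcome, then every run with regret at most $\varepsilon$ satisfies $\bar p_K\ge(p^*)^{1+2\varepsilon}$.*

*Proof.* Using those actions in (2) gives $\mathcal Th^*\le h^*$. Hence $D\le h^*$ by Lemma 8, and Theorem 1 applies. □

The policies in the run may be stochastic, and none of them needs to solve its own reward maximization problem.

### 5.2 Bounded noise (Q2)

An MDP has *spread at most $B$* if, for each state and action, the values of $h^*$ at the possible next states lie in an interval of length $B$.

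**Corollary 4.** *Fix $B$ and let $\gamma\to1$. Uniformly over MDPs of spread at most $B$ and their states, every no-regret learner satisfies*
$$\limsup_K\big(p^*(s)-\bar p_K(s)\big)\le\Big(\frac{B^2+1}{8}+o(1)\Big)\frac{\ln H}{H}.$$
*If $B\ge2$ is an even integer, there are MDPs of spread at most $B$ with a state $s$ at which every no-regret learner satisfies*
$$\liminf_K\big(p^*(s)-\bar p_K(s)\big)\ge\Big(\frac{B^2}{8}-o(1)\Big)\frac{\ln H}{H}.$$

Informally, noise at distance $n$ adds about $B^2/(8n)$ steps to $D$, and these additions form a harmonic sum.

### 5.3 Actions that may have to be retried (Q3)

Without some assumption there is no guarantee. Suppose an action reaches $g$ with probability $1-\xi$ and otherwise enters a corridor of integer length $n$. Then $p^*\ge\gamma(1-\xi)$, while $D=1+\omega^{-1}(\xi\omega(n))\to\infty$ as $n\to\infty$. By Theorem 2, the learned value can be arbitrarily close to zero.

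It is natural to exclude such setbacks. Call $s$ *$q$-safe* if some optimal policy, started at $s$, visits only states with $p^*\ge q$. For $0<q<\gamma$, let $D_q$ be the unique positive root of
$$(1-\gamma)\,\omega(D_q)=(1-q)\,D_q. \tag{3}$$

**Corollary 5.** *Let $0<q<\gamma$. At a $q$-safe state, every no-regret learner has $\liminf_K\bar p_K\ge\gamma^{D_q}$. Some MDP has a $q$-safe state at which every no-regret learner has $\limsup_K\bar p_K\le\gamma^{\gamma D_q}$. As $\gamma\to1$, both bounds tend to the root $w(q)\in(0,1)$ of*
$$\frac{1-w}{\ln(1/w)}=q,$$
*and $w(q)\sim e^{-1/q}$ as $q\to0$.*

In the hard instance, the optimal policy repeats one action until it succeeds, as one might repeat a grasp. A failure only advances the clock. Yet for long horizons an optimal value of $0.5$ falls to about $0.203$, and an optimal value of $0.1$ falls to about $4.5\times10^{-5}$.

### 5.4 The direction of the divergence (Q4)

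PIM's variational bound contains the divergence from the preimage to the occupancy, while its logarithmic reward comes from the opposite direction. In its gradient formula (Anonymous, 2027, App. B.3), the first direction gives a reward proportional to $p^\pi$ itself. For the reward $p^\pi$, let $W_k(s)=(1-\gamma)\mathbb E^{\pi_k}_s\sum_t\gamma^tp_k(S_t)$, and define regret by (1) with $-W_k$ in place of $J_k$.

**Proposition 6.** *In every MDP, a run with regret at most $\varepsilon$ for the reward $p^\pi$ satisfies*
$$p^*\le\bar p_K\big(1+\ln(1/\bar p_K)\big)+H\varepsilon .$$

An optimal value of $0.1$ now guarantees more than $0.02$ in the limit, with no safety assumption.

### 5.5 The original improvement theorem (Q5)

Theorem 1 of Anonymous (2027) concerns an update that projects exactly onto the preimage $c^\pi\propto d^\pi p^\pi$, where $d^\pi$ is the state occupancy. It claims strict improvement of every suboptimal full-support policy. Four states suffice to refute it.

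Take a deterministic corridor $[2]\to[1]\to g$ and a start state with two actions. The first leads to $[1]$. The second leads to $[2]$ with probability $1/(2+\gamma)$, and otherwise to $g$. Since $\omega(1)=1$ and $\omega(2)=2+\gamma$, the two actions have equal cost. In
$$\mathrm{KL}(d\,\|\,c^\pi)=\mathrm{KL}(d\,\|\,d^\pi)-\langle d,\ln p^\pi\rangle+\text{const},$$
the linear term is therefore constant over feasible $d$. The unique minimizer is $d^\pi$, which here determines $\pi$. So every policy is a fixed point, including the uniform one.

The two actions nevertheless have different values, $\gamma^2<\gamma(1+\gamma+\gamma^2)/(2+\gamma)$. The original proof moves occupancy between two states in a way that need not respect the Bellman flow constraints.

## 6 CONCLUSION AND FUTURE WORK

For no-regret learners with exact likelihoods, the guarantee offered by the log-likelihood reward is $\gamma^{D}$, up to a factor $\gamma$ in the exponent. This supports its use under deterministic dynamics and bounded noise. It also identifies repeated attempts as a source of exponential loss. An open question is whether an intermediate reward can keep the long-range signal of the logarithm together with a guarantee like Proposition 6.

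**Limitations.** We do not model exploration or density estimation, and we do not claim that PPO with neural networks satisfies (1). Theorem 1 also holds for the state-action reward used in PIM's implementation (App. A.3), but the lower bounds are proved only for the state reward derived in its analysis. We treat the exact-projection update only in Sec. 5.5. The leading constants in Corollary 4 differ by $1/8$.

## A THEORETICAL DERIVATIONS AND PROOFS

### A.1 Corridors minimize the on-policy cost

The function $\omega$ is convex, vanishes on $(-\infty,0]$, and has slope at least $1$ on $[0,\infty)$. For $x,\varepsilon\ge0$ and $\theta\ge1$,
$$\omega(x)=x+\gamma\omega(x-1),\qquad \theta\omega(x)+\varepsilon\le\omega(\theta x+\varepsilon). \tag{4}$$
Convexity also gives $\omega(\gamma x)\le\gamma\omega(x)$.

**Corridors of real length.** For $y\in[0,1]$ put $b(y)=(1-\gamma^y)/(1-\gamma)$. Define
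$$\Omega(y)=b(y)\ \text{ on }[0,1],\qquad \Omega(y)=y+\gamma\Omega(y-1)\ \text{ for }y\ge1.$$
This function is continuous and strictly increasing.

For real $x\ge1$, the corridor state $[x]$ has one action, with next-state law $\mu_{x-1}$. For $y\ge1$, the law $\mu_y$ is the point mass at $[y]$. For $0\le y<1$, it gives $[1]$ with probability $b(y)$ and $g$ otherwise. By induction on $\lfloor y\rfloor$, every policy satisfies
$$\mathbb E_{\mu_y}[p^\pi]=\gamma^y,\qquad \mathbb E_{\mu_y}[J^\pi]=\Omega(y). \tag{5}$$

**Comparing $\Omega$ and $\omega$.** We have $\Omega(y)-\omega(y)=\gamma^{\lfloor y\rfloor}(b(u)-u)$, where $u$ is the fractional part of $y$. Concavity gives $b(u)\ge u$. Also $b(u)\le\lambda u/(1-\gamma)\le u/\gamma$, so $b(u)-u\le(1-\gamma)b(u)<1-\gamma$ for $u<1$. Since $b(1)=1$, compactness yields a constant $\kappa$ with
$$\omega\le\Omega\le\omega+\kappa,\qquad 0\le\kappa<1-\gamma. \tag{6}$$

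**Lemma 7.** *Every bounded random variable $X\ge0$ satisfies $\mathbb E\,\Omega(X)\ge\Omega(\log_\gamma\mathbb E\gamma^X)$. Every policy with $p^\pi>0$ satisfies $J^\pi\ge\Omega(h^\pi)$.*

*Proof.* On $(\gamma^{n+1},\gamma^n)$, the continuous function $v\mapsto\Omega(\log_\gamma v)$ has derivative
$$-\frac1{1-\gamma}-\frac1{\lambda v}\sum_{j=0}^{n-1}\gamma^j .$$
This is nondecreasing in $v$, both within and across these intervals. So the function is convex, and Jensen's inequality gives the first claim.

Off the goal, $\log_\gamma P_\pi\gamma^{h^\pi}=h^\pi-1$. The first claim therefore gives
$$\Omega(h^\pi)=h^\pi+\gamma\Omega(h^\pi-1)\le h^\pi+\gamma P_\pi\Omega(h^\pi).$$
The outer inequality also holds at $g$. Iterating it proves the second claim. □

### A.2 Comparison, existence and uniqueness

**Lemma 8.** *Let $x,U\ge0$ satisfy $x(g)=0$ and $U\ge\mathcal TU$, and let $\varepsilon\ge0$. If*
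$$\omega(x(s)-1)\le\min_aP_a\omega(x)(s)+\varepsilon\qquad\text{for all }s\ne g, \tag{7}$$
*then $x\le(1+2\varepsilon)U$. In particular, $x\le\mathcal Tx$ implies $x\le U$.*

*Proof.* Off the goal $U\ge1$. Let $\theta=\max_{s\ne g}\omega(x(s))/\omega(U(s))$, attained at $s$. We may assume $\theta>1$. Since $\omega(x)\le\theta\omega(U)$ everywhere, (7) and $U\ge\mathcal TU$ give
$$\omega(x(s)-1)\le\theta\,\omega(U(s)-1)+\varepsilon.$$
By (4), this implies $x(s)\le1+\theta(U(s)-1)+\varepsilon$. Adding $\gamma$ times the displayed inequality yields
$$\theta\,\omega(U(s))=\omega(x(s))\le\theta\,\omega(U(s))+1-\theta+(1+\gamma)\varepsilon .$$
Hence $\theta\le1+2\varepsilon$. Finally, $\omega(x)\le\theta\omega(U)\le\omega(\theta U)$. □

The ratio $(1-\gamma)\omega(y)/y$ equals $1-\gamma$ on $(0,1]$ and then increases strictly to $1$. So (3) has a unique positive root.

**Lemma 9.** *Let $0\le x\le\mathcal Tx$ and $0<q<\gamma$. Then $x(s)\le D_q$ at every $q$-safe state $s$.*

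*Proof.* Let $\pi$ witness safety, let $C$ be the set of states that it can visit from $s$, and put $m=\max_Cx$. By (4), $\omega(x)\le x+\gamma P_\pi\omega(x)$. Iterate this from a maximizer in $C$, using $x(g)=0$:
$$\omega(m)\le m\,\mathbb E^\pi\sum_{t<T}\gamma^t\le m\,\frac{1-q}{1-\gamma}.$$
Thus $m\le D_q$. □

**The fixed point.** The operator $\mathcal T$ is monotone and continuous. The iterates $\mathcal T^t0$ increase, and each satisfies $x\le\mathcal Tx$. All states are $q$-safe for small $q$, so Lemma 9 bounds the iterates. Their limit is a fixed point $D$, which is unique by Lemma 8.

By Jensen's inequality, $\log_\gamma\mathbb E\gamma^X\le\mathbb EX\le\omega^{-1}(\mathbb E\omega(X))$. Hence $h^*\le\mathcal Th^*$, and so $h^*\le D$.

### A.3 Proof of Theorem 1

Let $\bar h$ and $\bar J$ be the averages over the run, and put $x=\omega^{-1}(\bar J)$. Lemma 7, (6) and convexity give $\omega(\bar h)\le\bar J$, so $\bar h\le x$. For $s\ne g$, (4) and (1) give
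$$\gamma\,\omega(x-1)=\bar J-x\le\bar J-\bar h=\frac\gamma K\sum_kP_{\pi_k}J_k\le\gamma\Big(\min_aP_a\omega(x)+\varepsilon\Big).$$
This is (7). Lemma 8 with $U=D$ yields $\bar h\le(1+2\varepsilon)D$. The bound on $\bar p_K$ follows from the AM–GM inequality. □

**State-action rewards.** Use the cost $h_k(s,a)=1+\log_\gamma P_ap_k(s)$ off the goal, and let $J_k'$ be its on-policy cost-to-go. The analogue of (1) is that the average of $J'_k(s)-h_k(s,a)-\gamma P_aJ'_k(s)$ is at most $\gamma\varepsilon$.

Jensen's inequality gives $J'_k\ge J_k$ and $h_k(s,a)\le1+P_ah_k(s)$. So $x=\omega^{-1}(\bar J')\ge\bar h$. With $z=\omega^{-1}(P_a\omega(x)(s))\ge P_ax(s)$, we obtain
$$\omega(x(s))\le1+z+\gamma\omega(z)+\gamma\varepsilon.$$
If $\omega(x(s)-1)>\omega(z)+\varepsilon$, then $x(s)>1+z$, and (4) contradicts this inequality. Hence (7) holds, and the conclusion is unchanged.

**No-regret learners exist.** Let $A\ge2$ bound the number of actions. Let $\tau<\infty$ be the largest expected hitting time of a deterministic policy that minimizes expected hitting times. Take
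$$\tilde\pi_k(a\mid s)\propto\exp\Big(-\beta\sum_{j<k}P_aJ_j(s)\Big),\qquad \pi_k=\Big(1-\frac1K\Big)\tilde\pi_k+\frac1K\,\mathrm{uniform}.$$
Every action has probability at least $1/(AK)$. Restricting to the trajectories of that deterministic policy and applying Jensen's inequality gives $p_k\ge(\gamma/(AK))^\tau$. Hence $0\le J_k\le G:=H\tau\ln(AK/\gamma)/\lambda$.

With $\beta=\sqrt{8\ln A/K}/G$, exponential weights has total regret at most $G\sqrt{K\ln A/2}$ on every sequence of losses in $[0,G]$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The uniform mixing adds at most $G$. Thus $\varepsilon_K=O(K^{-1/2}\ln K)$ for a fixed MDP.

### A.4 Proof of Theorem 2

**Choosing the detour lengths.** Let $\mathcal T_\Omega$ be the operator (2) with $\Omega$ in place of $\omega$. It is monotone and continuous, and Lemma 7 gives $\mathcal T_\Omega h^*\ge h^*$. For $\eta\in[0,1)$ define
$$L_0=h^*,\qquad L_{t}=(1-\eta)\,\mathcal T_\Omega L_{t-1}+\eta\,h^* .$$
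By induction, $h^*\le L_t\le\mathcal T_\Omega L_{t-1}$ for $t\ge1$. If $\eta>0$, the second inequality is strict wherever $L_t(s)>h^*(s)$.

First take $\eta=0$ and put $x_t=\mathcal T^t0$. We show by induction that $\Omega(L_t)\ge\gamma\omega(x_t)$, which is clear for $t=0$. For $s\ne g$, write $y=L_{t+1}(s)-1$ and $z=x_{t+1}(s)-1$. The induction hypothesis gives $\Omega(y)\ge\gamma\omega(z)$. By (4) and (6),
$$\omega(y+\kappa)\ge\Omega(y)\ge\gamma\omega(z)\ge\omega(\gamma z).$$
So $y\ge\gamma z-\kappa$, that is,
$$L_{t+1}(s)\ge\gamma x_{t+1}(s)+(1-\gamma-\kappa). \tag{8}$$
It follows that
$$\Omega(L_{t+1}(s))=1+y+\gamma\Omega(y)\ge\gamma\big(1+z+\gamma\omega(z)\big)=\gamma\omega(x_{t+1}(s)),$$
which completes the induction.

Since $x_t\to D$ and $\kappa<1-\gamma$, (8) gives an $N$ with $L_N>\gamma D$ off the goal. By continuity this remains true for some $\eta>0$. Fix these $N$ and $\eta$.

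**The extension.** At $(s,t)$, each action of $M$ leads to $(s',\max(t-1,0))$ with its original probabilities, where $(g,t)$ means $g$. For $t\ge1$, add one detour with next-state law $\mu_{L_t(s)-1}$. Only finitely many corridor states are needed.

By (5), the detour has value $\gamma^{L_t(s)}\le p^*(s)$, so optimal values are unchanged. Let $U(s,t)=D(s)$, and on corridors let $U$ be the risk-averse distance of $M'$. Then $U\ge\mathcal TU$ in $M'$, so Lemma 8 proves part 1. Theorem 1 now gives the left inequality in part 2.

**No-regret learners take the detours.** We prove by induction on $t$ that, for every $s$ and $\zeta>0$,
$$p_k(s,t)\le\gamma^{L_t(s)}+\zeta\quad\text{in all but }o(K)\text{ rounds.} \tag{9}$$
This holds in every round when $L_t(s)=h^*(s)$, and in particular when $t=0$. Otherwise there is $\Delta>0$ such that every original action $a$ satisfies
$$P_a\Omega(L_{t-1})(s)\ge\Omega(L_t(s)-1)+2\Delta. \tag{10}$$
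Call a round *good* if $P_aJ_k(s,t)\ge\Omega(L_t(s)-1)+\Delta$ for all original actions. By (9) at $t-1$, Lemma 7 and continuity of $\Omega$, all but $o(K)$ rounds are good.

By (5), the detour has continuation cost $\Omega(L_t(s)-1)$ in every round. Let $\alpha_k$ be the probability that $\pi_k$ declines it. A good round adds at least $\Delta\alpha_k$ to the regret against the detour. Any other round adds at least $-\Omega(L_t(s)-1)$, because $J_k\ge0$. Therefore (1) gives $\sum_k\alpha_k=o(K)$.

Since $p_k(s,t)\le\gamma^{L_t(s)}+\alpha_k$, this proves (9). Taking $t=N$ completes part 2.

**Exact solving takes them too.** Let $C_k$, with values in $[0,\infty]$, be the optimal cost-to-go for the running cost $h_k$. Exact solving means that $\pi_{k+1}$ uses only actions minimizing $P_aC_k$. We claim that, for $k>t$,
$$h_k(s,t)\ge L_t(s),\qquad C_k(s,t)\ge\Omega(L_t(s)).$$
For $t=0$, we have $h_k\ge h^*$, and Lemma 7 gives $\Omega(h^*)\le h^*+\gamma P_a\Omega(h^*)$ for every $a$. Iterating this inequality proves the claim.

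Now let $k>t\ge1$. If $L_t(s)>h^*(s)$, the claim for $C_{k-1}$ at $t-1$ and (10) force $\pi_k$ to take the detour. So $h_k(s,t)\ge L_t(s)$ whether or not $L_t(s)>h^*(s)$. By the claim for $C_k$ at $t-1$, every action has $P_aC_k(s,t)\ge\Omega(L_t(s)-1)$. Hence $C_k(s,t)\ge L_t(s)+\gamma\Omega(L_t(s)-1)=\Omega(L_t(s))$. Taking $t=N$ proves part 3. □

### A.5 Proof of Corollary 4

For $y\ge0$ with fractional part $u$, the undiscounted version of $\omega$ is
$$\sum_{t\ge0}(y-t)_+=\frac{y(y+1)}2+\frac{u(1-u)}2. \tag{11}$$
The last term is periodic and lies in $[0,1/8]$. The right derivative $\omega'(y)=\sum_{0\le t\le y}\gamma^t$ satisfies
$$\omega'(y)\le y+1,\qquad \frac1{\omega'(y)}\le\frac{\lambda}{1-e^{-\lambda y}}\le\lambda+\frac1y. \tag{12}$$

**Upper bound.** Fix $c>(B^2+1)/8$. Define
$$\Psi(y)=y+y_0+c\ln(1+y/y_0)+2c\lambda y,\qquad \rho=1+c/y_0+2c\lambda .$$
Then $\Psi$ is concave and $1\le\Psi'\le\rho$. Choose a constant $y_0\ge1$ so large that, for all small $\lambda$,
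$$\frac{\rho^2B^2+1}{8}\le\frac{c\,y_0}{y_0+1}. \tag{13}$$
We show that $U=\Psi(h^*)$ satisfies $U\ge\mathcal TU$.

Take an optimal action at $s\ne g$. Let $X$ be the value of $h^*$ at the next state, and put $y=h^*(s)-1=\log_\gamma\mathbb E\gamma^X$. Jensen's inequality and Hoeffding's lemma give $y\le\mathbb EX\le y+\lambda B^2/8$. So $Y=\Psi(X)$ and $m=\mathbb EY$ satisfy
$$y+y_0\le m\le\Psi(y)+\rho\lambda B^2/8,\qquad \operatorname{Var}Y\le\rho^2B^2/4 .$$
Each function $(\,\cdot-t)_+$ has a nonnegative Jensen gap, and its weight in $\omega$ is at most $1$. Thus (11) gives $\mathbb E\omega(Y)-\omega(m)\le(\rho^2B^2+1)/8$. By convexity, (12) and (13),
$$\begin{aligned}
\mathcal TU(s)&\le1+\Psi(y)+\frac{\rho\lambda B^2}8+\frac{\rho^2B^2+1}8\Big(\lambda+\frac1{y+y_0}\Big)\\
&\le1+\Psi(y)+2c\lambda+\frac c{y+y_0+1}\ \le\ \Psi(y+1)=U(s).
\end{aligned}$$
Lemma 8 gives $D\le\Psi(h^*)$. Write $\ell=\lambda h^*(s)$. Using $\ln(1+\ell/\lambda)\le\ln(1+1/\lambda)+\ell$ and $\ell e^{-\ell}\le1$, we get
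$$p^*(s)-\gamma^{D(s)}\le\lambda e^{-\ell}\big(D(s)-h^*(s)\big)\le\lambda\big(c\ln(1+1/\lambda)+y_0+3c\big).$$
Since $\lambda\sim1/H$ and $c$ was arbitrary, Theorem 1 proves the upper bound.

**The hard chain.** Write $B=2\sigma$ and fix $0<c<\sigma^2/2$. Let $n_0\ge2\sigma+2$ be a large constant and $n_1=\lfloor H/\ln H\rfloor$. The states are $g=0,1,\dots,n_1+\sigma$, each with one action.

From $n_0<n\le n_1$, move to $n-1+\sigma$ with probability $1/(1+\gamma^\sigma)\ge1/2$, and otherwise to $n-1-\sigma$. From every other $n\ge1$, move to $n-1$. The Bellman equation gives $h^*(n)=n$, so the spread is $B$.

Define $\chi(y)=c\ln(y/n_0)-cy/n_1$ for $0<y\le n_1$, and let $\chi$ be constant beyond $n_1$. It is concave, with $\chi'(y)=c(1/y-1/n_1)_+$. Put $x(0)=0$ and $x(n)=n+\chi(n)_+$. We claim that $x\le\mathcal Tx$.

Where $\chi(n)\le0$, which includes all $n\le n_0$, we have $x(n)=h^*(n)\le\mathcal Th^*(n)\le\mathcal Tx(n)$. For $n>n_1$ there is equality. For the remaining $n$, let $Y_\pm=x(n-1\pm\sigma)$ and $m=(Y_++Y_-)/2$. Then $Y_+-Y_-\ge2\sigma$. By concavity of $\chi$, we have $x(n)-1\le m+\delta_n$, where
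$$0\le\delta_n:=\frac{\sigma+1}2\chi'(n-1-\sigma)-\frac{\sigma-1}2\chi'(n-1+\sigma)\le\frac cn+O(n^{-2}).$$
The larger outcome has probability at least $1/2$. Convexity and (11), with $\sigma$ an integer, therefore give
$$P\omega(x)(n)\ge\frac{\omega(m+\sigma)+\omega(m-\sigma)}2\ge\omega(m)+\gamma^{m+\sigma}\frac{\sigma^2}2 .$$
The last step uses that only terms with $t\le m+\sigma$ contribute.

On the other hand, $m=n+O(\ln n)$ and $\delta_n\le1$ for large $n_0$. So (12) gives
$$\omega(x(n)-1)\le\omega(m)+\delta_n(m+2)\le\omega(m)+c+O\Big(\frac{\ln n}n\Big).$$
The implied constants depend only on $\sigma$. Also $\gamma^{m+\sigma}\to1$ uniformly over $n\le n_1$. Since $c<\sigma^2/2$, the claim follows for large $n_0$ and then large $H$.

**Lower bound.** Lemma 8 gives $D(n_1)\ge n_1+(c-o(1))\ln H$. As $(1-\gamma)n_1=o(1)$, the same estimate holds for $\gamma D(n_1)$.

Apply Theorem 2. The extension preserves $h^*$, and detours and corridors have spread at most $1$, so its spread is still $B$. At $(n_1,N)$, every no-regret learner loses at least
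$$\gamma^{n_1}\big(1-\gamma^{(c-o(1))\ln H}\big)=(c-o(1))\frac{\ln H}H$$
in the limit. Let $c$ increase to $\sigma^2/2=B^2/8$. □

### A.6 Proof of Corollary 5

The guarantee follows from Lemma 9 with $x=D$, together with Theorem 1.

For the hard instance, take one non-goal state with one action. The action succeeds with probability $u=q(1-\gamma)/(\gamma(1-q))\in(0,1)$ and otherwise stays in place. Then
$$1-p^*=\frac{1-\gamma}{1-\gamma(1-u)}=1-q .$$
Equations (2) and (4) give $\omega(D)=D+\gamma(1-u)\omega(D)$, which is (3). Hence $D=D_q$. In the extension from Theorem 2, always using the original action is optimal and visits only states of value $q$ or $1$. So the start is $q$-safe, and the lower bound follows.

For fixed $\ell>0$, a Riemann sum gives $\lambda^2\omega(\ell/\lambda)\to\ell-1+e^{-\ell}$ as $\gamma\to1$. At $y=\ell/\lambda$, the ratio $(1-\gamma)\omega(y)/y$ therefore tends to $1-(1-e^{-\ell})/\ell$, which is strictly increasing in $\ell$. By monotonicity, $\lambda D_q$ tends to the root $\ell_q$ of $(1-e^{-\ell})/\ell=q$. Both bounds tend to $w=e^{-\ell_q}$.

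Finally, $w=e^{-1/q}e^{w/q}$. As $q\to0$ we have $\ell_q\sim1/q$, so $w/q\to0$. □

### A.7 Proof of Proposition 6

Let $\varphi(v)=v(1+\ln(1/v))$ with $\varphi(0)=0$. This function is concave. By the Markov property and $1-\gamma\le\lambda$,
$$W_k(s)=\mathbb E_s^{\pi_k}\big[(1+(1-\gamma)T)\gamma^T\big]\le\mathbb E_s^{\pi_k}\varphi(\gamma^T)\le\varphi(p_k(s)),$$
where trajectories with $T=\infty$ contribute zero. Hence the average $\bar W$ is at most $\varphi(\bar p_K)$.

Rewards are nonnegative, so the regret bound gives $\bar W\ge\gamma\max_aP_a\bar W-\varepsilon$ off the goal. Also $\bar W(g)=1$. Iterating along an optimal policy gives $\bar W\ge p^*-H\varepsilon$. □
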